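# Tight Uncertainty Estimation for Model-Based Reinforcement Learning via a Norm-Preserving Vector Bellman Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncertainty Bellman equations bound the posterior variance of Q-values by dynamic programming. The bound $U$ of Zhou, Li and Wang needs only local quantities, but it can be too large by a factor exponential in the horizon $H$. The later equation of Luis et al. is exact, but its local term contains the unknown covariances of the values. We give a closed, randomized equation that stores a vector in $\mathbb R^k$ at each state. Its output never exceeds $U$, and its expectation is exactly the variance. Dimension $k=O(H\epsilon^{-2}\log(1/\delta))$ gives relative error $\epsilon$ with probability $1-\delta$. Dimension $k=O(\epsilon^{-2}\log(1/\delta))$, independent of the horizon and the number of states, gives the standard deviation to within $\epsilon\sqrt U$. We prove that the first rate is optimal up to logarithmic factors among all local recursions.

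## 1 Introduction

A posterior over models induces a posterior over Q-values, whose variance can guide exploration and conservative policy updates. O'Donoghue et al. [2] bounded this variance by the solution of an uncertainty Bellman equation (UBE). The main theorem of Zhou, Li and Wang [1] gives a smaller bound $U$. Both equations are *closed*: a backup uses only the posterior at one state and quantities already computed at its successors.

The sharpest subsequent result we know under these assumptions is due to Luis et al. [3]. They subtract a correction from the local term of [1] and obtain an identity for the variance. However, the correction depends on covariances between successor values, which their equation does not compute. They estimate it by solving sampled MDPs. A recent recursion for tree search avoids such covariances by assuming independent successor estimates [4]. One can also propagate all covariances exactly, at the price of one number for every *pair* of states.

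This paper makes three contributions.

First, we give a closed equation whose output $W$ is always at most $U$ and has the true variance as its mean. The theorem of [1] follows by taking expectations.

Second, we prove that $W$ concentrates. This gives upper bounds within a factor $1+\epsilon$ of the variance, and also a guarantee that does not depend on the horizon.

Third, we prove that the dimension needed for relative error is nearly optimal, and that deterministic continuous recursions of fixed dimension are exponentially loose.

Several ingredients have precedents. Randomized value functions [5] propagate random perturbations through a Bellman equation. Random projections [6] of tensor products and tensor trains need dimension linear in the depth [7, 8], which is the same phenomenon as our factor $H$. Norm-preserving random vectors are used to simulate second-moment dynamics in open quantum systems [9]. To our knowledge, the equation below, its domination by $U$, its horizon-free concentration and the lower bounds are new.

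## 2 Background

An MDP $\mathcal M$ has finite state and action sets $\mathcal S$ and $\mathcal A$, bounded rewards $R_{sa}$, and transition probabilities $P_{sat}$. Rows of $P$ may sum to less than one, and the missing mass ends the episode. The pair $(R,P)$ is drawn from a posterior. We write $\mathbb E_{\mathcal M}$ and $\mathbb D_{\mathcal M}$ for the posterior mean and variance, and $\bar X=\mathbb E_{\mathcal M}X$.

Fix a policy $\pi$ and put $T_{st}=\sum_a\pi_{sa}P_{sat}$. The values satisfy
$$Q_{sa}=R_{sa}+\sum_tP_{sat}V_t,\qquad V_s=\sum_a\pi_{sa}Q_{sa}.$$
This notation covers finite-horizon MDPs whose states include the time step. Theorem 2 treats the remaining case of [1], in which the horizon cuts episodes short and the values carry a separate index $h$.

## 3 Uncertainty Estimation

This section states the equation, its guarantees and its implementation. The proofs are in Appendix A.1–A.4.

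### 3.1 Tight Bounds of Uncertainty in Q-values

We use the two assumptions of [1].

**Assumption 1.** The transition graph of every possible MDP is acyclic.

**Assumption 2.** The parameters $(R_s,P_s)$, $s\in\mathcal S$, are mutually independent.

The graph of $\bar P$ is then acyclic too, since any simple cycle in it would be realized with positive probability. Let $L$ be the largest number of states on one of its paths. If states include the time step, then $L\le H$. By independence, $\bar V$ is the value function of $(\bar R,\bar P)$.

Define the local uncertainties
$$u_{sa}=\mathbb D_{\mathcal M}\Big[R_{sa}+\sum_tP_{sat}\bar V_t\Big],\qquad w_s=\mathbb D_{\mathcal M}\Big[\sum_a\pi_{sa}R_{sa}+\sum_tT_{st}\bar V_t\Big].$$
Theorem 1 of [1] states that $U\ge\mathbb D_{\mathcal M}[Q]$ pointwise, where
$$U_{sa}=u_{sa}+\sum_{t,a'}\pi_{ta'}\bar P_{sat}U_{ta'}.\tag{1}$$

We replace (1) by an equation for vectors $Z_s\in\mathbb R^k$, $k\ge2$:
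$$Z_s=m_s+\sigma_s\omega_s,\qquad m_s=\sum_t\bar T_{st}Z_t,\qquad \sigma_s^2=w_s+\mathbb E_{\mathcal M}\Big\|\sum_t(T_{st}-\bar T_{st})Z_t\Big\|^2.\tag{2}$$
To obtain $\omega_s$, draw an independent standard Gaussian vector, project it onto the orthogonal complement of $m_s$, and normalize it. The output is
$$W_{sa}=u_{sa}+\mathbb E_{\mathcal M}\Big\|\sum_tP_{sat}Z_t\Big\|^2.\tag{3}$$
In these formulas $\mathbb E_{\mathcal M}$ treats the vectors as constants, so only the first two moments of $(R_s,P_s)$ are needed. The symbols $\mathbb E$ and $\mathbb P$ without subscript refer to the Gaussian draws.

Because $\omega_s\perp m_s$, the draw at $s$ does not affect the length of $Z_s$. This yields a Bellman inequality.

**Lemma 1.** Under Assumptions 1 and 2, every solution of (2)–(3) satisfies
$$\|Z_s\|^2\le\sum_a\pi_{sa}W_{sa},\qquad W_{sa}\le u_{sa}+\sum_{t,a'}\pi_{ta'}\bar P_{sat}W_{ta'}.$$

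Our main theorem shows that $W$ is also unbiased and concentrated.

**Theorem 1.** Under Assumptions 1 and 2, for any policy, (2)–(3) has a unique solution for almost every draw. Fix $(s,a)$ and let $v=\mathbb D_{\mathcal M}[Q_{sa}]$.

**(a)** $0\le W_{sa}\le U_{sa}$ and $\mathbb EW_{sa}=v$.

**(b)** If $v>0$ and $0<\epsilon\le1$, then
$$\mathbb P\big(|W_{sa}-v|>\epsilon v\big)\le2\exp\left(-\frac{(k-1)\epsilon^2}{32\min\{L,\;U_{sa}/v\}}\right).$$

**(c)** Let $0<\delta<1$ and $\tau=8\ln(2/\delta)/(k-1)$. With probability at least $1-\delta$,
$$|W_{sa}-v|\le2\sqrt{\tau\,v\,(U_{sa}-v)}+\tau U_{sa}.$$

By (a), $W_{sa}$ is almost surely exact when $v=0$ or when the bound of [1] is exact. Part (c) involves neither the horizon nor the number of states.

Parts (b) and (c) give pointwise upper bounds of the same form as in [1].

**Corollary 1.** Let $0<\epsilon,\delta<1$ and $\ell=\ln(2|\mathcal S||\mathcal A|/\delta)$. Each of the following holds with probability at least $1-\delta$, simultaneously at all state-action pairs.

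**(i)** If $k\ge1+32L\ell/\epsilon^2$, then $\hat U=\min\{U,\,W/(1-\epsilon)\}$ satisfies
$$\mathbb D_{\mathcal M}[Q]\le\hat U\le\frac{1+\epsilon}{1-\epsilon}\,\mathbb D_{\mathcal M}[Q].$$

**(ii)** If $k\ge1+128\ell/\epsilon^2$, then $\hat U=\min\{U,\,(\sqrt W+\tfrac34\epsilon\sqrt U)^2\}$ satisfies
$$\sqrt{\mathbb D_{\mathcal M}[Q]}\le\sqrt{\hat U}\le\sqrt{\mathbb D_{\mathcal M}[Q]}+\epsilon\sqrt U.$$

Finally, consider values $Q^h_{sa}=R_{sa}+\sum_tP_{sat}V_t^{h+1}$ with $V^{H+1}=0$, where a state may be reachable at several time steps. Let $U^h$ solve the time-indexed form of (1), as in [1].

**Theorem 2.** Under Assumptions 1 and 2, let $k\ge2H$ and $v=\mathbb D_{\mathcal M}[Q^h_{sa}]$. The time-indexed version of (2)–(3) in Appendix A.4 satisfies $W^h_{sa}\le U^h_{sa}$, $\mathbb EW^h_{sa}=v$ and, for $0<\epsilon\le1$,
$$\mathbb P\big(|W^h_{sa}-v|>\epsilon v\big)\le2\exp\left(-\frac{(k-H)\epsilon^2}{96L}\right).$$

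Thus relative error is attainable in the full setting of [1]. We do not claim the horizon-free part in this last case.

### 3.2 Algorithm for Model Ensembles

Suppose each state independently selects one of $K$ deterministic models $f_1,\dots,f_K$ uniformly at random. Set $\bar V=0$ and $Z=0$ at termination.

**Algorithm 1.** For each state $s$ in reverse topological order:

1. For all $a,j$, compute $(t_{aj},r_{aj})=f_j(s,a)$ and $q_{aj}=r_{aj}+\bar V_{t_{aj}}$. Let $\bar q_a=\frac1K\sum_jq_{aj}$.
2. Output $W_{sa}=\frac1K\sum_j\big[(q_{aj}-\bar q_a)^2+\|Z_{t_{aj}}\|^2\big]$.
3. Put $q_j=\sum_a\pi_{sa}q_{aj}$ and $z_j=\sum_a\pi_{sa}Z_{t_{aj}}$. Let $\bar V_s$ and $m_s$ be their averages over $j$.
4. Put $\sigma_s^2=\frac1K\sum_j\big[(q_j-\bar V_s)^2+\|z_j-m_s\|^2\big]$.
5. Draw a uniform unit vector $\omega_s\perp m_s$ and store $Z_s=m_s+\sigma_s\omega_s$.

### 3.3 Discussion

**Accuracy.** Appendix A.5 gives a posterior with horizon $3N+1$ and at most $2n$ states per step for which $U/v=((2n+1)/3)^N$. In that example a sampled MDP has a nonzero initial value with probability below $2^{-N}$. The empirical variance of subexponentially many sampled values is therefore zero with high probability. Theorem 1 gives constant relative error with $k=O(N)$.

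**Computational Cost.** Algorithm 1 uses $O(kK|\mathcal A|)$ operations per state, which is $O(k)$ times the cost of a backup of (1). In Corollary 1(ii) this overhead is logarithmic for fixed $\epsilon$.

**Propagation of Uncertainty.** The correction of [3] is $\mathbb E_{\mathcal M}[\operatorname{Var}_{t\sim T_s}V_t-\operatorname{Var}_{t\sim T_s}\bar V_t]$, and evaluating it requires the covariances of successor values. In (2), the inner products $\langle Z_t,Z_{t'}\rangle$ carry this information.

## 4 Limits of Local Recursions

We now ask how much any closed equation must store. Consider MDPs with one action whose states include the time step, under Assumptions 1 and 2. In a *local scheme*, each state computes a message and an estimate of its variance from:

- the full posterior law of its own parameters;
- the table $\bar V$;
- the messages of all states at the next time step;
- a random seed shared by all states.

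The rule may differ between states, and its computation is unrestricted. The equations of [1, 2] and equation (2) are local schemes.

**Theorem 3.** Let $N\ge1$ and $H=3N+1$.

**(a)** For each $k$ there is a state space with at most $2k+2$ states per step on which the following holds. Suppose a deterministic scheme has messages in $\mathbb R^k$ that are continuous in a state's transition probabilities when these are known exactly. If the scheme always outputs an upper bound, then for some posterior it overestimates a positive variance by a factor of at least $(3/2)^N$.

**(b)** Let $0<\epsilon\le1/36$ and $0<\delta<1/8$. There is a state space of size polynomial in $H$, $1/\epsilon$ and $\ln(1/\delta)$ on which the following holds. Suppose a scheme with $b$-bit messages has, for every posterior, relative error at most $\epsilon$ at the initial state with probability at least $1-\delta$. Then
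$$b\ge\frac{N}{1296\,\epsilon^2}\log_2\frac1{8\delta}.$$

Part (b) counts bits, so we also verify that (2) tolerates rounding.

**Proposition 1.** Let $0<\epsilon\le1$. Suppose each $Z_s$, once computed, is rounded with error at most $\eta\|Z_s\|$, where $\eta=\epsilon/(12|\mathcal S|)$. If $k\ge1+128L\epsilon^{-2}\ln(4|\mathcal S||\mathcal A|/\delta)$, then with probability at least $1-\delta$ every $W_{sa}$ has relative error at most $\epsilon$.

This precision needs $O(\log(k|\mathcal S|/\epsilon))$ bits per coordinate and one floating-point exponent per vector. So (2) matches Theorem 3(b) up to logarithmic factors and that exponent. The proofs are in Appendix A.5–A.6.

## 5 Conclusion

A norm-preserving vector equation turns the one-sided bound of [1] into a two-sided estimate, using only local moments and nearly the least storage possible for relative error. Its upper bounds hold with high probability rather than surely, and Theorem 3(a) shows why randomization is needed. We have not relaxed acyclicity or independence. We also leave open whether $U/v$ in Theorem 1(b) can be replaced by $O(1+\ln(U/v))$.

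## Appendix A Proof

### A.1 Proof of Lemma 1

Since $\omega_s$ is a unit vector orthogonal to $m_s$,
$$\|Z_s\|^2=\|m_s\|^2+\sigma_s^2=w_s+\mathbb E_{\mathcal M}\Big\|\sum_tT_{st}Z_t\Big\|^2.\tag{4}$$
Jensen's inequality over $a\sim\pi_s$ gives $w_s\le\sum_a\pi_{sa}u_{sa}$. Applied to the last term of (4) as well, it gives the first claim. Rows of $P$ sum to at most one, so $\|\sum_tP_{sat}Z_t\|^2\le\sum_tP_{sat}\|Z_t\|^2$. Substituting this and the first claim into (3) gives the second. ∎

### A.2 Proof of Theorem 1

Existence and uniqueness follow by solving in reverse topological order. The same induction and Lemma 1 give $W\le U$, and hence
$$\|Z_t\|^2\le U_t:=\sum_a\pi_{ta}U_{ta}.$$

**Step 1: setup.** Replace $\pi_s$ by the point mass at $a$. No descendant of $s$ is affected, and now $V_s=Q_{sa}$, $U_s=U_{sa}$ and, by (4), $\|Z_s\|^2=W_{sa}$. Write $U$ and $W$ for the last two numbers.

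Discard the states that are not reachable from $s$ under $\bar T$. The *level* of a state is the number of states on a longest path from $s$ to it. There are at most $L$ levels, and every transition increases the level. Number the states $1,\dots,n$ in order of level, so that $s=1$.

Let $\mathcal G_j$ be generated by the draws at states $j,\dots,n$. Given $\mathcal G_{j+1}$, the vector $\omega_j$ is uniform on the unit sphere of a subspace of dimension $r\ge k-1$. A coordinate of such a vector is symmetric, and its moment of order $2i$ is
$$\frac{(2i-1)!!}{r(r+2)\cdots(r+2i-2)}\le\frac{(2i-1)!!}{r^i}.$$
Therefore, for $\mathcal G_{j+1}$-measurable $y$,
$$\mathbb E\big[e^{\langle\omega_j,y\rangle}\mid\mathcal G_{j+1}\big]\le e^{\|y\|^2/(2(k-1))}.\tag{5}$$

**Step 2: a martingale from $v$ to $W$.** For a symmetric matrix $\Lambda$ indexed by $\{j,\dots,n\}$, write
$$[\Lambda]=\sum_{t,t'}\Lambda_{tt'}\langle Z_t,Z_{t'}\rangle.$$
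Let $F_j$ be the matrix with first row $(T_{jt})_{t>j}$ and the identity below it. Let $\Gamma_j$ be the posterior covariance matrix of that row. Then $\sigma_j^2=w_j+[\Gamma_j]$. Define
$$\Phi_j(\Lambda)=\mathbb E_{\mathcal M}[F_j^\top\Lambda F_j]=\bar F_j^\top\Lambda\bar F_j+\Lambda_{jj}\Gamma_j.$$
This map preserves the semidefinite order. Expanding the terms that contain $Z_j$ and using (4) gives
$$[\Lambda]=\Lambda_{jj}w_j+[\Phi_j(\Lambda)]+2\sigma_j\Big\langle\omega_j,\sum_{t>j}\Lambda_{jt}Z_t\Big\rangle.\tag{6}$$

The true errors $X_t=V_t-\bar V_t$ satisfy a parallel identity. We have $X_j=e_j+\sum_tT_{jt}X_t$, where
$$e_j=\sum_a\pi_{ja}R_{ja}+\sum_tT_{jt}\bar V_t-\bar V_j$$
has mean zero and variance $w_j$. The pair $(e_j,F_j)$ is independent of the centered vector $X_{>j}$, so the cross terms vanish in
$$\mathbb E_{\mathcal M}[X_{\ge j}^\top\Lambda X_{\ge j}]=\Lambda_{jj}w_j+\mathbb E_{\mathcal M}[X_{>j}^\top\Phi_j(\Lambda)X_{>j}].\tag{7}$$

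Let $A^1$ have entry $1$ at $(1,1)$ and zeros elsewhere. Put $A^{j+1}=\Phi_j(A^j)\succeq0$, $\alpha_j=A^j_{jj}$, and
$$M_j=\sum_{i<j}\alpha_iw_i+[A^j].$$
Then $M_1=W$. Iterating (7) gives $M_{n+1}=\sum_i\alpha_iw_i=v$. By (6),
$$M_j-M_{j+1}=2\sigma_j\langle\omega_j,y_j\rangle,\qquad y_j=\sum_{t>j}A^j_{jt}Z_t.\tag{8}$$
Thus $M_{n+1},\dots,M_1$ is a martingale, and $\mathbb EW=v$. This proves (a). If $v=0$, then $W=0$ almost surely, so assume $v>0$ from now on.

**Step 3: the bound in terms of $L$.** Let $p,\dots,q$ be consecutive states of one level. There are no transitions among them. Hence, for $p\le j\le q$, we have $A^p_{jj}=\alpha_j$, and $m_j,\sigma_j$ are $\mathcal G_{q+1}$-measurable. Their vectors $\omega_j$ are conditionally independent and centered. It follows that
$$M_{q+1}=\mathbb E[M_p\mid\mathcal G_{q+1}]=\sum_{i<p}\alpha_iw_i+[A^p]^0+\sum_{j=p}^q\alpha_j\sigma_j^2,\tag{9}$$
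where $[A^p]^0\ge0$ is evaluated with $m_p,\dots,m_q$ in place of $Z_p,\dots,Z_q$.

Since $\omega_j\perp m_j$, we may replace $y_j$ in (8) by $y_j+\alpha_jm_j$. Apply Cauchy–Schwarz for the form $A^j$ in each of the $k$ coordinates, and then (9) with $p=q=j$:
$$\|y_j+\alpha_jm_j\|^2\le\alpha_j[A^j]^0\le\alpha_jM_{j+1}.$$
By (5), the conditional moment generating function of the increment (8) is at most $e^{\theta^2\kappa_j/2}$, where
$$\kappa_j=\frac{4\alpha_j\sigma_j^2M_{j+1}}{k-1}.$$

Call step $j$ *active* if $M_i\le2v$ for all $i>j$. If a level contains an active step, (9) bounds the sum of $\alpha_j\sigma_j^2$ over that level by $2v$. Hence the active steps satisfy $\sum\kappa_j\le16Lv^2/(k-1)$.

Apply the maximal inequality to the exponential supermartingale of the active increments. Except with probability
$$2\exp\left(-\frac{(k-1)\epsilon^2}{32L}\right),\tag{10}$$
all their partial sums lie in $[-\epsilon v,\epsilon v]$. On this event every step is active, because $\epsilon\le1$. So $|W-v|\le\epsilon v$.

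**Step 4: comparison with equation (1).** Define diagonal matrices $D^j$, indexed by $\{j,\dots,n\}$, by $D^1=A^1$ and
$$D^{j+1}_{tt}=D^j_{tt}+d_j\bar T_{jt},\qquad d_j=D^j_{jj}.$$
Here $d_j>0$ is the probability of visiting $j$ under $\bar T$. The inequality $(\sum_tT_{jt}x_t)^2\le\sum_tT_{jt}x_t^2$ gives $\Phi_j(D^j)\preceq D^{j+1}$. By induction, $A^j\preceq D^j$.

Equation (1) gives $U_j\ge w_j+\sum_t\bar T_{jt}U_t$. So $\sum_{i<j}d_iw_i+\sum_{t\ge j}D^j_{tt}U_t$ is nonincreasing in $j$, and it starts at $U$. In particular,
$$\sum_id_iw_i\le U,\qquad\sum_{t>j}D^j_{tt}\|Z_t\|^2\le U.\tag{11}$$

**Step 5: a potential that pays for the noise.** Let $C^j=A^j(D^j)^+A^j$, where $+$ denotes the pseudoinverse. Since $0\preceq A^j\preceq D^j$,
$$x^\top C^jx=\max_z\,(2z^\top A^jx-z^\top D^jz).$$
We need a variant of Kadison's Schwarz inequality [10]. For any $x,z$, the bound $\Phi_j(D^j)\preceq D^{j+1}$ gives
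$$\begin{aligned}
2z^\top A^{j+1}x-z^\top D^{j+1}z
&\le\big(2(\bar F_jz)^\top A^j\bar F_jx-(\bar F_jz)^\top D^j\bar F_jz\big)+\big(2\alpha_jz^\top\Gamma_jx-d_jz^\top\Gamma_jz\big)\\
&\le x^\top\bar F_j^\top C^j\bar F_jx+\frac{\alpha_j^2}{d_j}x^\top\Gamma_jx.
\end{aligned}$$
Maximize over $z$ and put $\nu_j=C^j_{jj}-\alpha_j^2/d_j$. The result is
$$\Phi_j(C^j)\succeq C^{j+1}+\nu_j\Gamma_j.\tag{12}$$

Define
$$S_j=\sum_{i<j}\Big(\alpha_i-\frac{\alpha_i^2}{d_i}\Big)w_i+[A^j-C^j].$$
Then $S_1=0$. Cauchy–Schwarz and (11) give $v^2\le U\sum_i\alpha_i^2w_i/d_i$, so $S_{n+1}\le v-v^2/U$. Combining (6), (12) and $\sigma_j^2=w_j+[\Gamma_j]$ yields
$$S_j\le S_{j+1}-\nu_j\sigma_j^2+2\sigma_j\langle\omega_j,y_j'\rangle,\qquad y_j'=\sum_{t>j}(A^j-C^j)_{jt}Z_t.\tag{13}$$

The same $\nu_j$ controls the noise in (8) and (13). Dropping the superscript $j$, put
$$B=(D^+)^{1/2}A(D^+)^{1/2}=\begin{pmatrix}b_0&c^\top\\c&B'\end{pmatrix}.$$
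Then $0\preceq B\preceq I$, $A=D^{1/2}BD^{1/2}$ and $C=D^{1/2}B^2D^{1/2}$. Thus $\nu_j=d_j\|c\|^2$. Below the diagonal, the first column of $B-B^2$ is $((1-b_0)I-B')c$, whose norm is at most $\|c\|$. Cauchy–Schwarz and (11) now give
$$\|y_j\|^2\le\nu_jU,\qquad\|y_j'\|^2\le\nu_jU.\tag{14}$$

**Step 6: the horizon-free bound.** Let $|\theta|\le(k-1)/(8U)$ and $\gamma=8U\theta^2/(k-1)$, so that $\gamma\le|\theta|$. Put $G_j=\theta M_j+\gamma S_j$. By (5), (8), (13) and (14),
$$\mathbb E\big[e^{G_j-G_{j+1}}\mid\mathcal G_{j+1}\big]\le\exp\left(\nu_j\sigma_j^2\Big(\frac{2U(|\theta|+\gamma)^2}{k-1}-\gamma\Big)\right)\le1.$$
Hence $\mathbb Ee^{G_1}\le e^{G_{n+1}}$, which gives
$$\ln\mathbb Ee^{\theta(W-v)}\le\frac{8\theta^2v(U-v)}{k-1}.\tag{15}$$

Markov's inequality with $\theta=\pm(k-1)\epsilon/(16U)$ bounds $\mathbb P(|W-v|>\epsilon v)$ by $2\exp(-(k-1)\epsilon^2v/(32U))$. Together with (10), this proves (b).

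For (c), take $\theta=\pm(k-1)x/8$ with $0<x\le1/U$. By (15), $|W-v|\le xv(U-v)+\tau/x$ except with probability $\delta$. Choosing $1/x=\max\{U,\sqrt{v(U-v)/\tau}\}$ proves (c). ∎

### A.3 Proof of Corollary 1

Part (i) follows from Theorem 1(b) and a union bound.

For (ii), apply Theorem 1(c) with failure probability $\delta/(|\mathcal S||\mathcal A|)$, so that $\sqrt\tau\le\epsilon/4$. At each pair, $|W-v|\le2\sqrt{\tau vU}+\tau U$. The upper half gives $\sqrt W\le\sqrt v+\sqrt{\tau U}$. The lower half gives $(\sqrt v-\sqrt{\tau U})^2\le W+2\tau U$, and hence $\sqrt v\le\sqrt W+3\sqrt{\tau U}$. These inequalities and $v\le U$ prove the claim. ∎

### A.4 Proof of Theorem 2

Define $u^h_{sa}$ and $e^h_s$ as before, using $\bar V^{h+1}$ at successors and $\bar V^h_s$ at $s$. Put $Z^{H+1}=0$ and
$$m^h_s=\sum_t\bar T_{st}Z^{h+1}_t,\qquad\tilde m^h_s=\sum_t(T_{st}-\bar T_{st})Z^{h+1}_t,\qquad(\Sigma_s)_{hh'}=\mathbb E_{\mathcal M}\big[e^h_se^{h'}_s+\langle\tilde m^h_s,\tilde m^{h'}_s\rangle\big].$$
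Draw a uniform $k\times H$ matrix $O_s$ with orthonormal columns orthogonal to $m^1_s,\dots,m^H_s$. Let $Z^h_s$ be $m^h_s$ plus column $h$ of $O_s\Sigma_s^{1/2}$. Define $W^h$ by (3), using $u^h$ and $Z^{h+1}$.

We have $\langle Z^h_s,Z^{h'}_s\rangle=\langle m^h_s,m^{h'}_s\rangle+(\Sigma_s)_{hh'}$ exactly. So (4) and Lemma 1 hold with time indices, and $W^h\le U^h$.

Repeat Steps 1–3 with matrices indexed by pairs $(t,h)$, eliminating all pairs of state $j$ at once. The matrix $A^1$ selects the target pair. Row $(j,h)$ of $F_j$ has entry $T_{jt}$ in column $(t,h+1)$, and $\Phi_j(\Lambda)=\mathbb E_{\mathcal M}[F_j^\top\Lambda F_j]$. Now $\alpha_j$ is the $H\times H$ diagonal block of $A^j$. In $M_j$ and (9), $\alpha_jw_j$ becomes $\mathbb E_{\mathcal M}[e_j^\top\alpha_je_j]$ and $\alpha_j\sigma_j^2$ becomes $\operatorname{tr}(\alpha_j\Sigma_j)$.

The increment (8) becomes $2\operatorname{tr}(O_j^\top Y\Sigma_j^{1/2})$. Column $h$ of $Y$ is $\sum_xA^j_{(j,h),x}Z_x$, with each $Z_j^{h'}$ replaced by $m_j^{h'}$. The increment is centered, so $\mathbb EW^h_{sa}=v$. Cauchy–Schwarz for $A^j$, applied to each column of $\Sigma_j^{1/2}$, gives
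$$\|Y\Sigma_j^{1/2}\|_F^2\le\operatorname{tr}(\alpha_j\Sigma_j)M_{j+1}.$$

It remains to replace (5). The frame lies in a space of dimension $r\ge k-H\ge H$. Write a standard Gaussian $r\times H$ matrix in polar form $OS$. Then $O$ is a uniform frame independent of $S$, and $\mathbb ES=\lambda I$ by rotation invariance. A uniformly chosen eigenvalue of $S$ has mean $\lambda$, second moment $r$ and fourth moment $r(r+H+1)$. Hölder's inequality gives $\lambda^2\ge r^2/(r+H+1)\ge r/3$. By Jensen's inequality, for any fixed matrix $J$,
$$\mathbb Ee^{\operatorname{tr}(O^\top J)}\le\mathbb Ee^{\operatorname{tr}((OS)^\top J)/\lambda}\le e^{3\|J\|_F^2/(2(k-H))}.$$
So (10) holds with $(k-H)/3$ in place of $k-1$. ∎

### A.5 Proof of Theorem 3

**The instances.** Fix $n\ge1$ and $p=1/(2n+1)$. Stage $i\le N$ occupies three time steps.

1. State $r_i$ moves to $s_i$ or $s_i'$, with known probability $1/2$ each.
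2. These states move to $2n$ gate states according to known probability vectors $x_i$ and $y_i$, respectively.
3. Each gate moves to $r_{i+1}$ with an unknown probability, and otherwise terminates. Under the posterior, these probabilities are independent Bernoulli$(p)$ variables.

The only reward is an independent uniform sign at $r_{N+1}$, so $\bar V=0$. The value at $r_1$ is this sign times the $N$ independent probabilities of crossing a stage. The $i$th probability has mean $p$ and variance $p(1-p)\|x_i+y_i\|^2/4$. Since $1-p=2np$,
$$v=\mathbb D_{\mathcal M}[V_{r_1}]=p^{2N}\prod_{i=1}^N\Big(1+\frac n2\|x_i+y_i\|^2\Big).\tag{16}$$

For $z\in\mathbb R^n$ with $\|z\|_1=1$, let $\phi(z)=(z^+,z^-)$ be the probability vector formed by its positive and negative parts. Suppose $x_i=\phi(\xi_i/n)$ and $y_i=\phi(\zeta_i/n)$ for sign vectors that agree in a fraction $f_i$ of their coordinates. Then the $i$th factor in (16) is $2+f_i$.

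Taking $\xi_i=\zeta_i$ gives the example of Section 3.3. There $v=(3p^2)^N$ and $U=p^N$, and each stage can be crossed with posterior probability at most $np<1/2$.

**Part (a).** We use the antipodal argument familiar from nonlinear widths [11]. Take $n=k+1$. We construct two instances, for $i=N,\dots,1$, in which all messages agree.

Suppose the messages of $r_{i+1}$ agree. Then so do those of the gates of stage $i$. With $x_i=\phi(z)$, the message of $s_i$ is a continuous map from the $\ell_1$ unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$. By the Borsuk–Ulam theorem, it takes the same value at some $z$ and $-z$. Set $y_i=\phi(z)$ in both instances. Set $x_i=\phi(z)$ in the first and $x_i=\phi(-z)$ in the second. The messages of $s_i$, $s_i'$ and $r_i$ then agree.

The vectors $\phi(z)$ and $\phi(-z)$ have disjoint supports. With $g=n\|z\|_2^2\ge1$, the two factors in (16) are therefore $1+2g$ and $1+g$, whose ratio is at least $3/2$. The scheme gives the same output at $r_1$ in both instances. That output bounds the first variance, so it is at least $(3/2)^N$ times the second.

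**Part (b).** We reduce from correlation testing, following the method of [12]. Put $\rho=36\epsilon/N\le1$ and $n=\lceil32\rho^{-2}\ln(N/\delta)\rceil$. Draw the sign vectors $\xi_i$ independently and uniformly. Under $\mathbb P_0$, the $\zeta_i$ are independent uniform sign vectors. Under $\mathbb P_1$, each coordinate of $\zeta_i$ independently equals that of $\xi_i$ with probability $(1+\rho)/2$.

By Hoeffding's inequality, each of the following fails with probability at most $\delta$:

- under $\mathbb P_0$, all $f_i\le\frac12+\frac\rho8$;
- under $\mathbb P_1$, all $f_i\ge\frac12+\frac{3\rho}8$.

The resulting ranges of $\ln v$ are separated by at least $N\rho/12=3\epsilon>\ln\frac{1+\epsilon}{1-\epsilon}$. Thresholding the output therefore distinguishes the two laws with error at most $2\delta$ under each.

Let $\mu_i$ be the message of $s_i$. The output is a function of the transcript consisting of the seed and $(\mu_i,\zeta_i)$ for $i=N,\dots,1$. Given the earlier part of the transcript, $\mu_i$ is a fixed function of $\xi_i$. The conditional law of $(\mu_i,\zeta_i)$ under $\mathbb P_0$ is then the product of its marginals under $\mathbb P_1$. So its conditional relative entropy is the mutual information $I(\mu_i;\zeta_i)$ under $\mathbb P_1$.

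We bound this by the strong data processing inequality [12, 13], whose short proof we include. Drop the index $i$ and let $j$ index coordinates. The information that an observation carries about a uniform sign is $\mathbb E\psi(z)$, where $z$ is the conditional mean of the sign and
$$\psi(z)=\sum_{r\ge1}\frac{z^{2r}}{2r(2r-1)}.$$
Given $(\mu,\xi_{<j})$, the conditional mean of $\zeta_j$ is $\rho$ times that of $\xi_j$, and $\psi(\rho z)\le\rho^2\psi(z)$. Also, $\zeta_{<j}$ is obtained from $\xi_{<j}$ by independent noise. Hence
$$I(\mu;\zeta)=\sum_jI(\mu,\zeta_{<j};\zeta_j)\le\sum_jI(\mu,\xi_{<j};\zeta_j)\le\rho^2\sum_jI(\mu,\xi_{<j};\xi_j)=\rho^2I(\mu;\xi)\le\rho^2b\ln2.$$

By the chain rule, the transcripts have relative entropy $\mathrm{KL}\le N\rho^2b\ln2$. The Bretagnolle–Huber inequality [14] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $4\delta\ge\frac12\,2^{-N\rho^2b}$, which rearranges to the claim. ∎

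### A.6 Proof of Proposition 1

For $t$ earlier than $t'$ in topological order, independence gives $\operatorname{Cov}(V_t,V_{t'})=\sum_r\bar T_{tr}\operatorname{Cov}(V_r,V_{t'})$. By induction, all these covariances are nonnegative. The matrices $A^j$ of Step 2 also have nonnegative entries. Iterating (7) therefore gives
$$\alpha_j\,\mathbb D_{\mathcal M}[V_j]\le v.\tag{17}$$

Take as targets all pairs $(s,a)$ and all states $s$. The estimate for a state is $\|Z_s\|^2$ before rounding. For each target, define $M_j$ from the rounded vectors, and let $M_j'$ be its value just before $Z_j$ is rounded.

The bounds of Step 3 hold for arbitrary successor vectors, so they apply to the increments $M_j'-M_{j+1}$. Use (10) with $\epsilon/2$ and a union bound over at most $2|\mathcal S||\mathcal A|$ targets. With probability at least $1-\delta$, every target's partial sums of active increments are at most $\epsilon v/2$ in absolute value.

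On this event, induct over targets in reverse topological order. Each descendant $j$ of the current target has $\|Z_j\|^2\le2\mathbb D_{\mathcal M}[V_j]$ before rounding. The triangle inequality for the seminorm $[A^j]^{1/2}$ and (17) give
$$\big|\sqrt{M_j}-\sqrt{M_j'}\big|\le\eta\sqrt{2v}.$$
As long as $M_j'\le2v$, this implies $|M_j-M_j'|\le6\eta v$. These errors total at most $6\eta|\mathcal S|v=\epsilon v/2$. By descending induction on $j$, all $M_j'$ and $M_j$ up to the output stay within $\epsilon v$ of $v$, so every step is active. In particular, the output $M_1'$ has relative error at most $\epsilon$. ∎
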